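# Inhomogeneous pairwise maximum-entropy models with low-rank correlations: bimodality for one common factor, and generically exponential mixing times

Claude

*Autonomous unpublished manuscript*

## Abstract

Rostami, Porta Mana and Helias argued from a homogeneous reduction that the pairwise maximum-entropy model of a large, positively correlated neuronal population is bimodal, and that its Glauber dynamics is practically non-ergodic. We prove statements of this kind for the full model, with all $N(N+1)/2$ multipliers fitted and no assumption on their values. The data are means $m_i$ and covariances $u_i\cdot u_j$ generated by a fixed number $r$ of bounded common factors. Each neuron may have its own pair $(m_i,u_i)$; the distribution of these pairs, called the profile, converges as $N\to\infty$.

1. For one factor, the model has exactly two modes in the limit. A one-dimensional maximization gives their positions and weights.
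2. For one factor, inhibition of fixed strength and threshold does not remove the multimodality.
3. For every $r$ and an open and dense set of profiles, the pairwise model has finitely many modes, at least $r+1$, and its Glauber dynamics needs $e^{cN}$ steps to mix.

A two-factor example with a continuum of states shows that some profiles must be excluded from the third statement. Its proof determines the entropy of the fitted model up to a bounded error and deduces the structure of the unknown couplings from it.

## Author summary

Neurons that share a fluctuating input are weakly correlated, and a pairwise maximum-entropy model is a standard way to summarize such correlations. For identical neurons this model is known to replace the smooth input with a switch between two states. One might hope that the diversity of real neurons removes the switch. We show that, for large populations whose correlations come from a few shared inputs, it generically does not. The model still invents discrete states, and local sampling algorithms take exponentially long to move between them.

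## 1 Introduction

A statistical model of neuronal activity is useful when a few measured quantities yield reasonable predictions about the rest. The pairwise maximum-entropy model takes the means and pairwise correlations as those quantities. It describes small populations well [2], but this success need not extend to large ones [3].

Rostami, Porta Mana and Helias [1] identified a specific failure. Their fit to 159 cortical neurons had a second metastable state of very high activity, which prevented Boltzmann learning from converging. The true pairwise model was therefore out of reach. They studied a *reduced* model, in which all neurons are alike, and conjectured that the full model shares its bimodality. They also asked whether the phenomenon is typical, and proposed threshold inhibition as a remedy.

The closest results concern fits with symmetry or with few interaction parameters. Amari et al. [4] showed that a homogeneous pool needs interactions of all orders to have a widespread activity distribution. Macke, Opper and Bethge [5] obtained the two-point limit of the homogeneous pairwise model from a linear optimization problem. They noted an extension to finitely many homogeneous pools and left a rigorous treatment of heterogeneous correlations open. Carcamo and Lynn [6] found that homogeneous fits to 146 recordings approach a first-order transition. Di Carlo et al. [7] found double wells, by mean-field and numerical methods, in models constraining a few projections of the activity.

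Rigorous results on mean-field behaviour and on mixing, such as [8–10], start from hypotheses on the couplings. Here the couplings are the unknowns: they solve $N(N+1)/2$ nonlinear equations without symmetry. Moreover, slow mixing concerns events of exponentially small probability, which have almost no effect on the measured moments.

We overcome these difficulties when the correlations come from finitely many common factors. This is a familiar description of cortical data, in which neurons differ widely in their coupling to shared fluctuations [11].

The paper is arranged as follows. Section 2 reduces the full model to a finite-dimensional problem, solves it for one factor, and states the main result, Theorem 4, on exponentially slow mixing for generic profiles. Section 3 discusses the scope of these results. The proofs are in Section 4.

## 2 Results

### 2.1 Preliminaries: models, profiles, and a reduced problem

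The activity is $s\in\{0,1\}^N$, with population average $\bar s$. We write $H$ for entropy and $h(p)=-p\ln p-(1-p)\ln(1-p)$, extended by zero outside $[0,1]$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$.

**Models.** Fix $r\ge1$. Neuron $i$ has a mean $m_i\in(0,1)$ and a loading $u_i\in\mathbb R^r$. The constraints are

$$
\mathrm E\,s_i=m_i,\qquad \mathrm{Cov}(s_i,s_j)=u_i\cdot u_j+W_{ij}\quad(i\ne j). \tag{1}
$$

The residual $W$ is symmetric with zero diagonal, and $\|W\|\to0$. Given a fixed continuous function $G$, let $P$ maximize $H(P)+N\,\mathrm E\,G(\bar s)$ under (1). It has the form

$$
P(s)\propto\exp\big(b\cdot s+\tfrac12s^\top Js+NG(\bar s)\big),\qquad J_{ii}=0. \tag{2}
$$

The *pairwise model* has $G=0$. The *inhibited model* of [1] has $G(\bar s)=J_{\rm I}\max(\bar s-\theta,0)$ with $J_{\rm I}<0$.

**Profiles.** Call a law on $\mathbb R^r$ *standard* if it has mean $0$ and covariance $I$. Let $\nu$ be a compactly supported probability measure on pairs $(m,u)\in(0,1)\times\mathbb R^r$, with $\int uu^\top d\nu$ invertible. Define

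$$
\Omega=\{y:\ 0\le m+u\cdot y\le1\text{ on }\operatorname{supp}\nu\},\qquad \Phi(y)=\int h(m+u\cdot y)\,d\nu . \tag{3}
$$

The set $\Omega$ is compact and convex, with $0$ in its interior. We call $\nu$ a *profile* if some standard law $\rho_0$ has compact support in the interior of $\Omega$.

This condition says that the moments can arise from a common input $Y\sim\rho_0$, with neurons firing independently with probabilities $m_i+u_i\cdot Y$. It holds whenever correlations are weak enough that $\sqrt r\,|u|<\min(m,1-m)$ on the support.

Profiles *converge* if they converge weakly and their supports converge in Hausdorff distance. **Throughout, the empirical measure $\nu_N$ of the pairs $(m_i,u_i)$ converges to a profile $\nu$.** This holds almost surely for neurons sampled independently from $\nu$. If $(\bar m,\bar u)$ is the mean of $\nu$, the population-averaged covariance tends to $|\bar u|^2$.

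**The reduced problem.** Let $U$ be the matrix with rows $u_i$, and write $m$ also for the vector of means. The least-squares estimate of the factor is

$$
\hat Y=(U^\top U)^{-1}U^\top(s-m). \tag{4}
$$

**Theorem 1.** *For large $N$ the model (2) exists. Every subsequential limit of the law of $\hat Y$ under $P$ is a standard law on $\Omega$, and among such laws it maximizes*

$$
\int\big[\Phi(y)+G(\bar m+\bar u\cdot y)\big]\,d\rho(y).
$$

*For any deterministic weights $|a_i|\le1$, the average $N^{-1}\sum_ia_i(s_i-m_i-u_i\cdot\hat Y)$ tends to zero in mean square.*

We call the atoms of a limit law *modes*. In mode $y$, every fixed macroscopic subpopulation fires at the average of its rates $m_i+u_i\cdot y$. In particular, $\bar s\approx\bar m+\bar u\cdot y$.

### 2.2 One common factor: bimodality, with and without inhibition

**Theorem 2.** *Let $r=1$.*

*(a) In the pairwise model, the law of $\hat Y$ converges to a law with exactly two atoms, $y_+>0$ and $y_-=-1/y_+$. The weight of $y_+$ is $1/(1+y_+^2)$, and $y_+$ is the unique maximizer of*

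$$
\frac{\Phi(y)+y^2\,\Phi(-1/y)}{1+y^2}\qquad\text{over }y>0\text{ with }y,\,-1/y\in\Omega .
$$

*(b) If also $u\ge0$ on $\operatorname{supp}\nu$, then $m+uy_+\ge1-m$ at some point of $\operatorname{supp}\nu$.*

*(c) In the inhibited model, with any fixed $J_{\rm I}$ and $\theta$, every limit law of $\hat Y$ consists of two, three or four atoms.*

When $\bar u\ne0$, distinct modes have distinct population activities. Part (a) then proves the conjectured bimodality for one factor, however inhomogeneous the profile is.

Part (b) shows that inhomogeneity cannot remove the extreme activity. If loadings are nonnegative and all means are below $0.05$, a positive fraction of the neurons fire at a rate above $0.95$ in the second mode.

Part (c) shows that fixed inhibition does not give a unimodal model at large $N$.

### 2.3 Any fixed number of factors: non-ergodicity is generic

Call a profile *regular* if there is a quadratic polynomial $Q\ge\Phi$ on $\Omega$ whose *contact set* $\{Q=\Phi\}$ consists of finitely many interior points $y_1,\dots,y_M$, with the following properties.

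- **(R1)** The Hessian of $Q-\Phi$ is positive definite at each $y_k$.
- **(R2)** Some law $\sum_kw_k\delta_{y_k}$ with all $w_k>0$ is standard, and the vectors $(1,y_k,y_ky_k^\top)$ are linearly independent.
- **(R3)** The vectors $\big(1,y_k,h'(m+u\cdot y_k)\big)\in\mathbb R^{1+r}\times L^2(\nu)$ are linearly independent.

By (R2), $r+1\le M\le\binom{r+2}{2}$.

**Theorem 3.** *For every $r$, the regular profiles are open and dense among all profiles. For $r=1$, a profile is regular exactly when $y_-$ and $y_+$ are interior points of $\Omega$.*

**Theorem 4.** *Let $\nu$ be regular, let $W=0$, and let $P$ be the pairwise model. Then the law of $\hat Y$ converges to $\sum_kw_k\delta_{y_k}$. There are constants $c,C>0$ such that the following hold for all large $N$.*

*(a) There are two sets of states, each of probability at least $c$ and at Hamming distance at least $cN$ from each other, whose union has probability at least $1-e^{-cN}$.*

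*(b) Every Markov chain with stationary law $P$ that changes fewer than $cN$ neurons per step has mixing time at least $\tfrac c4e^{cN}$. This includes the Glauber dynamics.*

*(c) The couplings decompose as $J=\tilde J-J^-$, where $\|\tilde J\|_F\le C$ and $J^-$ is positive semidefinite of rank $M-r-1$, with nonzero eigenvalues in $[c\sqrt N,C\sqrt N]$.*

Mixing time means the worst-case time to come within total variation distance $1/4$ of $P$. Part (b) does not require reversibility, so an asymmetric local dynamics cannot help if it preserves $P$. Part (c) says that each mode beyond the first $r+1$ forces the model to create one strongly inhibitory collective coupling.

### 2.4 An exceptional profile

Some profiles must be excluded. Take $r=2$, $W=0$, $m_i=\frac12$ and $u_i=\frac14(\cos\frac{\pi i}N,\sin\frac{\pi i}N)$, a version of the ring model [13].

The Taylor series of $h$ about $\frac12$ shows that $\Phi$ is a strictly concave function of $|y|^2$. By Theorem 1 and Jensen's inequality, every limit law of the pairwise model lies on the circle $|y|^2=2$.

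The map $s\mapsto(1-s_N,s_1,\dots,s_{N-1})$ preserves the constraints, hence $P$, and rotates $\hat Y$ by $\pi/N$. The limit is therefore uniform on the circle. Since $\bar u\ne0$, the reduced model of [1] has two sharp modes. In the full model, however, $\bar s$ has a limiting density that is positive throughout an interval.

## 3 Discussion

### 3.1 Summary

For common-factor data, the problems found in [1] persist in inhomogeneous populations. With one factor there are always two limiting modes. With any fixed number of factors, discrete modes and exponentially slow mixing occur for an open and dense set of profiles.

The modes depend on the data only through the moments. A smooth, unimodal common input produces the same fit as a switching input with the same covariance. Multistability of a fitted pairwise model is therefore not, by itself, evidence of multistability in the recorded circuit.

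### 3.2 What is not proved

The results are asymptotic at fixed $r$. They give no population size at which the effects become visible, and the constant $c$ is not uniform over profiles.

Theorems 1 and 2 allow a small residual $W$, whereas Theorem 4 needs exact factor structure and regularity. In particular, a one-factor profile with a mode on the boundary of $\Omega$ is bimodal, but we prove no exponential mixing bound for it. Genericity is meant topologically, so a particular idealized profile need not be regular.

For the inhibited model we prove multimodality only, for one factor and fixed parameters. Models that constrain the whole distribution of the population activity, or of a projection [14, 7], are outside Theorem 2(c).

## 4 Materials and Methods

Constants $c,C$ are positive and independent of $N$, and $N$ is large. For $q\in(0,1)^N$, let $B_q$ be the product law with mean $q$, and let $D_q=\operatorname{diag}(q_i(1-q_i))$. We extend $\ln B_q$ to $\mathbb R^N$ as the affine function

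$$
-\ln B_q(s)=\sum_i\big[h(q_i)+h'(q_i)(s_i-q_i)\big].
$$

Put $p(y)=m+Uy$ and $g(y)=(h'(p_i(y)))_i$, and let $\Phi_N$ be (3) for $\nu_N$. Then $\Phi_N\to\Phi$ locally uniformly. On compact subsets of $\operatorname{int}\Omega$, all derivatives converge and the $p_i(y)$ stay away from $0$ and $1$.

### 4.1 The reduced problem

The first lemma is classical moment duality [12].

**Lemma 1.** *For continuous $\Psi$ on $\Omega$, there is a quadratic $Q\ge\Psi$ such that a standard law on $\Omega$ maximizes $\int\Psi\,d\rho$ exactly when it is carried by $\{Q=\Psi\}$.*

*Proof.* We first note:

$(*)$ A quadratic that is nonnegative on $\Omega$ and has zero $\rho_0$-integral is zero.

Indeed, its gradient is affine and vanishes on $\operatorname{supp}\rho_0$, which affinely spans $\mathbb R^r$.

Hence $(0,I)$ is interior to the set of first and second moments of laws on $\Omega$. The maximum of $\int\Psi\,d\rho$ at given moments is concave in those moments, so it has a supporting affine function at $(0,I)$. Evaluating this function at point masses gives $Q\ge\Psi$. For every standard $\rho$, the integral $\int Q\,d\rho$ equals the maximum. ∎

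**Proof of Theorem 1.** *Existence and lower bound.* Let $Y$ be standard, with compact support in $\operatorname{int}\Omega$, and fix a small $\epsilon>0$. We add a dichotomized Gaussian perturbation (cf. [15]).

Let $\gamma$ be an independent centred Gaussian vector with unit variances and covariances $\sin(\pi W_{ij}/2\epsilon^2)$. It exists for large $N$: the operator norm is submultiplicative for entrywise products, so the off-diagonal part has norm at most $\sinh(\pi\|W\|/2\epsilon^2)\to0$.

Given $(Y,\gamma)$, let the neurons fire independently with probabilities $p_i(Y)+\epsilon\operatorname{sign}\gamma_i$. By the arcsine formula for Gaussian signs, this law satisfies (1). It has full support, so the maximizer exists and has the form (2).

Bound the entropy of this law below by its conditional entropy given $(Y,\gamma)$. Write $\Psi(y)=\Phi(y)+G(\bar m+\bar u\cdot y)$. Letting $N\to\infty$ and then $\epsilon\to0$ gives

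$$
\liminf\big[H(P)/N+\mathrm E\,G(\bar s)\big]\ge\mathrm E\,\Psi(Y).
$$

This extends to every standard $Y$ on $\Omega$. Shrink $Y$ by a factor $1-\delta$, and restore the covariance by mixing in a fixed small dilation of $\rho_0$ with weight $O(\delta)$.

*Moment estimates.* The covariance matrix of $P$ is $UU^\top$ plus a matrix of bounded norm. The residual $R=s-m-U\hat Y$ is the projection of $s-m$ onto $\ker U^\top$. Thus $\hat Y$ and $R$ are centred, and for every $a\in\mathbb R^N$,

$$
\mathrm E\,\hat Y\hat Y^\top=I+O(1/N),\qquad \mathrm E(a\cdot R)^2\le C|a|^2,\qquad |\mathrm E[(a\cdot R)\hat Y]|\le C|a|/\sqrt N. \tag{5}
$$

This proves the last assertion of the theorem. Also, $\hat Y$ is bounded, and for every neighbourhood $\Omega'$ of $\Omega$,

$$
P(\hat Y\notin\Omega')=O(1/N). \tag{6}
$$

To see this, fix $y\notin\Omega$. A positive fraction of the neurons have $p_i<-c$ throughout a neighbourhood of $y$, or a positive fraction have $p_i>1+c$. If $a$ is their indicator vector, then $|a\cdot R|\ge c'N$ whenever $\hat Y$ is in that neighbourhood. Chebyshev's inequality and compactness give (6). Hence all limit laws are standard laws on $\Omega$.

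*Upper bound.* Let $\ell_y$ be the tangent plane of $\Phi_N$ at an interior point $y$. Since $U^\top g(y)=N\nabla\Phi_N(y)$,

$$
-\ln B_{p(y)}(s)=N\ell_y(\hat Y)+g(y)\cdot R. \tag{7}
$$

On $\Omega$, the continuous concave function $\Phi$ is the infimum of its tangent planes at interior points. So for each $\epsilon>0$ there are a finite set $\mathcal Y_\epsilon\subset\operatorname{int}\Omega$ and a neighbourhood $\Omega'$ of $\Omega$ such that, for large $N$,

$$
\min_{y\in\mathcal Y_\epsilon}\ell_y\le\Phi+\epsilon\quad\text{on }\Omega'. \tag{8}
$$

The entropy of $P$ is at most its cross-entropy with the uniform mixture of the $B_{p(y)}$, $y\in\mathcal Y_\epsilon$. By (5)–(8), $H(P)/N\le\mathrm E\,\Phi(\hat Y)+\epsilon+o(1)$. Together with the lower bound, this shows that every limit law is optimal. ∎

### 4.2 One factor

**Proof of Theorem 2.** (a) Take $Q$ from Lemma 1 and let $f=Q-\Phi\ge0$. Since $h''''(p)=-2p^{-3}-2(1-p)^{-3}<0$, the function $f''$ is strictly convex in $\operatorname{int}\Omega$.

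Suppose $f$ has three zeros. Then $f''\ge0$ at the middle one, and $f''\le0$ at a maximum of $f$ on each side of it. This contradicts strict convexity.

Thus the contact set has at most two points. It carries a standard law, so it has exactly two, and that law is unique. The standard two-point laws are those parametrized in (a).

(b) Write $p_\pm=m+uy_\pm$, and suppose $p_-+p_+<1$ on $\operatorname{supp}\nu$. Then $y_+$ is interior, so $f'(y_+)=0$. For $x$ slightly larger than $y_-$, integration by parts gives

$$
(y_+-x)f'(x)+2f(x)=-\int_x^{y_+}(y-x)(y_+-y)\,\Phi'''(y)\,dy .
$$

The function $h'''$ is strictly decreasing and odd about $\frac12$. The weight in the integral is symmetric about the midpoint, where every $m+uy$ is below $\frac12$. Hence the integral is positive, and $f'(x)<0$ for all such $x$. This contradicts $f\ge0=f(y_-)$. So $p_+\ge1-p_-\ge1-m$ somewhere on the support.

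(c) The threshold divides $\Omega$ into at most two intervals, on each of which the inhibition term is affine. The argument of (a) allows at most two contact points in each. A standard law needs at least two. ∎

### 4.3 Regular profiles

**Proof of Theorem 3.** For a regular profile, $\rho=\sum_kw_k\delta_{y_k}$ is the unique optimal law. Indeed, $\int Q\,d\rho'$ is the same for all standard $\rho'$, and (R2) determines the weights on the contact set.

*One factor.* Regularity requires $y_\pm$ to be interior. Conversely, if they are interior, (R2) and (R3) are immediate. If $f''$ vanished at either point, so would $f'''$, because the point is a minimum. The strictly convex function $f''$ would then be positive elsewhere, leaving $f$ only one zero. So (R1) holds.

*Openness.* Let $\nu_j\to\nu$ with $\nu$ regular. Take optimal laws $\rho_j$ and quadratics $Q_j$ from Lemma 1. We have $Q_j\ge0$ on $\Omega_j$ and $\int Q_j\,d\rho_0\le\ln2$. The $Q_j$ are bounded, since otherwise a normalized limit would contradict $(*)$.

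Any limit $(Q',\rho')$ satisfies $Q'\ge\Phi$ on $\Omega$ and $\int(Q'-\Phi)\,d\rho'=0$. Hence $\rho'=\rho$. Then $Q'$ and $Q$ agree to first order at the affinely spanning points $y_k$, so $Q'=Q$.

For large $j$, the contact points of $\nu_j$ therefore lie in small balls about the $y_k$, on which $Q_j-\Phi_j$ is uniformly strongly convex. Each ball contains exactly one, because $\rho_j\to\rho$. The points and weights converge, and (R1)–(R3) persist.

*Density.* Approximate a given profile by a finitely supported one, and let $\Omega$ now be its domain. The set

$$
O=\{(m,u):\ 0<m+u\cdot y<1\text{ for all }y\in\Omega\}
$$

is open and convex. It contains $(0,1)\times\{0\}$, and its closure contains the support. Mix in a small uniform mass on a small closed ball $\mathcal B\subset O$ near the support. This leaves $\Omega$ unchanged.

At each boundary point of $\Omega$, some atom has $m+u\cdot y\in\{0,1\}$. So $\Phi$ has infinite slope towards the origin there, and all contact points are interior. By Carathéodory's theorem, some contact points $y_1,\dots,y_M$ satisfy (R2).

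Let $\mathcal F$ be the space of functions $y\mapsto\int_{\mathcal B}h(m+u\cdot y)\varphi(m,u)\,dm\,du$ with $\varphi$ continuous. Its closure in $C^2(\Omega)$ contains all polynomials. To prove this, let a continuous linear functional $\mathcal T$ annihilate $\mathcal F$. The function $(m,u)\mapsto\mathcal T[h(m+u\cdot y)]$ is analytic on $O$ and vanishes on $\mathcal B$, hence on $O$. Differentiating at $u=0$ gives $h^{(|\beta|)}(m)\,\mathcal T[y^\beta]=0$ for all $m$ and all multi-indices $\beta$. The claim follows by the Hahn–Banach theorem.

Approximate $\prod_k|y-y_k|^2$ in $C^2$ by $\psi\in\mathcal F$. We may require $\psi(y_k)=0$ and $\nabla\psi(y_k)=0$ exactly, because a continuous linear map into a finite-dimensional space has the same image on $\mathcal F$ as on its closure. For a close enough approximation, $\psi$ is positive elsewhere on $\Omega$ and has positive definite Hessians at the $y_k$.

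Subtract a small multiple $\epsilon\varphi$ of the corresponding $\varphi$ from the density on $\mathcal B$, and normalize. This replaces $\Phi$ by a positive multiple of $\Phi-\epsilon\psi$. The contact set becomes exactly $\{y_k\}$, and (R1) holds.

Finally, a relation $\sum_kc_kh'(m+u\cdot y_k)=0$ on $\mathcal B$ extends to $O$. Differentiating at $u=0$ gives $\sum_kc_ky_k^\beta=0$ for all $\beta$, so all $c_k$ vanish. This gives (R3). ∎

### 4.4 The entropy up to a bounded error

From now on $\nu$ is regular, $W=0$ and $G=0$. The convergence in Theorem 4 follows from Theorem 1 and uniqueness of the optimal law.

By the openness proof, $\nu_N$ is regular, with uniform constants. Let $Q_N,y_k,w_k$ now denote its quadratic, contact points and weights. Set

$$
\phi=\sum_kw_k\Phi_N(y_k),\qquad B_k=B_{p(y_k)},\qquad \bar D=\sum_kw_kD_{p(y_k)},\qquad n=M-r-1 .
$$

Both $P$ and $\sum_kw_kB_k$ have mean $m$ and covariance matrix $UU^\top+\bar D$.

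When $n>0$, the vectors $g(y_k)$ do not depend affinely on $y_k$. We first isolate the discrepancy. Consider the map $a\mapsto\sum_kw_ka_kg(y_k)$ on the $n$-dimensional space $\{a:\sum_kw_ka_k(1,y_k)=0\}$. Use the squared norms $\sum_kw_ka_k^2$ on this space and $v^\top\bar Dv$ on $\mathbb R^N$. By (R3), the singular values are of order $\sqrt N$.

The singular value decomposition gives a diagonal matrix $\Lambda$ of these values, vectors $\alpha_k\in\mathbb R^n$, and an $N\times n$ matrix $V$. The pairs $(y_k,\alpha_k)$ form a standard law on $\mathbb R^{r+n}$ under the weights $w_k$. With $F=\bar DV$,

$$
g(y_k)=g_0+\Gamma y_k+V\Lambda\alpha_k,\qquad V^\top F=I,\qquad V^\top U=0. \tag{9}
$$

The last identity holds because $U^\top g(y_k)=N\nabla Q_N(y_k)$ is affine in $y_k$. The entries of $g_0$, $\Gamma$ and $V\Lambda$ are bounded, so those of $V$ and $F$ are $O(N^{-1/2})$. Put $Z=V^\top(s-m)$; then $\mathrm E\,ZZ^\top=I$. If $n=0$, all terms involving $V$ or $F$ are absent.

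**Lemma 2.** $H(P)\le N\phi+\operatorname{tr}\Lambda-\frac n4\ln N+C$.

*Proof.* Let $y_\kappa$ be a contact point nearest to $\hat Y$. Put $d=|\hat Y-y_\kappa|$ and $\Delta=(1+N\,\mathrm E\,d^2)^{1/2}$.

Fix a small $\delta$, and then a small $\epsilon$. If $d\le\delta$, let $\tilde y$ be a point of $y_\kappa+N^{-1/2}\mathbb Z^r$ nearest to $\hat Y$. Otherwise let $\tilde y$ minimize $\ell_y(\hat Y)$ over $\mathcal Y_\epsilon$. In both cases,

$$
|\tilde y-y_\kappa|\le C(d+N^{-1/2}).
$$

By (R1) in the first case and (8) in the second, $\ell_{\tilde y}(\hat Y)\le Q_N(\hat Y)-cd^2+C/N$ whenever $\hat Y$ lies in a small neighbourhood of $\Omega$. Hence, by (5) and (6),

$$
N\,\mathrm E\,\ell_{\tilde y}(\hat Y)\le N\phi-c\Delta^2+C. \tag{10}
$$

Next we need a concentration estimate of Esseen's type. Uniformly for $y$ in a compact subset of $\operatorname{int}\Omega$ and $\alpha\in\mathbb R^n$,

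$$
\mathrm E_{B_{p(y)}}\exp\big[-\tfrac12(Z-\alpha)^\top\Lambda(Z-\alpha)\big]\le CN^{-n/4}. \tag{11}
$$

Indeed, the left side is at most the average of $|\mathrm E\,e^{it\cdot Z}|$ over $t\sim\mathcal N(0,\Lambda)$. Independence bounds this modulus by $e^{-c|t|^2}$ for $|t|\le c\sqrt N$. Larger $t$ have probability at most $Ce^{-c\sqrt N}$.

Define

$$
\tilde P(s)=c\,N^{n/4}B_{p(\tilde y)}(s)\exp\big[-\sqrt N|\tilde y-y_\kappa|-\tfrac12(Z-\alpha_\kappa)^\top\Lambda(Z-\alpha_\kappa)\big].
$$

Summing (11) over the possible values of $(\kappa,\tilde y)$ shows that $\tilde P$ has mass at most one when $c$ is small. Thus $H(P)\le-\mathrm E\ln\tilde P$. By (7) and (10),

$$
H(P)\le N\phi-\tfrac n4\ln N+\mathrm E\big[g(\tilde y)\cdot R+\tfrac12(Z-\alpha_\kappa)^\top\Lambda(Z-\alpha_\kappa)\big]+C\Delta-c\Delta^2. \tag{12}
$$

We evaluate the expectation in three steps.

First, all derivatives of $g$ have bounded entries on compact subsets of $\operatorname{int}\Omega$. By (5) and Sobolev's inequality, the supremum of $|\nabla_y(g(y)\cdot R)|$ over such a set has $L^2(P)$ norm $O(\sqrt N)$. Replacing $\tilde y$ by $y_\kappa$ therefore costs $O(\Delta)$.

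Second, $\mathrm E[(g_0+\Gamma y_\kappa)\cdot R]=O(\Delta)$. This follows by replacing $y_\kappa$ with $\hat Y$ and using (5).

Third, by (9) the remaining terms add up to $\frac12\mathrm E[Z^\top\Lambda Z+\alpha_\kappa^\top\Lambda\alpha_\kappa]$. By (R2), there are quadratics $\chi_k$ with bounded coefficients and $\chi_k(y_l)=\delta_{kl}$. Consequently,

$$
P(\kappa=k)=\mathrm E\,\chi_k(\hat Y)+O(\mathrm E\,d)=w_k+O(\Delta/\sqrt N).
$$

The remaining terms thus equal $\operatorname{tr}\Lambda+O(\Delta)$. Since $C\Delta-c\Delta^2$ is bounded above, (12) proves the lemma. ∎

### 4.5 From the entropy to the couplings

We use hypercontractivity [16, ch. 10]: if $q\in[a,1-a]^N$ and $X$ is a polynomial of degree at most two in $s\sim B_q$, then $\|X\|_4\le C_a\|X\|_2$. The Hölder and Paley–Zygmund inequalities then give

$$
\|X\|_2\le C\|X\|_1,\qquad B_q\big(X\ge\mathrm EX+c\sqrt{\operatorname{Var}X}\big)\ge c. \tag{13}
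$$

For multilinear $X$, the variance is comparable to $|\nabla X(q)|^2+\|\nabla^2X\|_F^2$.

Extend $L=\ln P$ multilinearly to $\mathbb R^N$; its Hessian is $J$. Put $f_q=L-\ln B_q$ and $f_k=f_{p(y_k)}$.

*A preliminary bound.* Matching moments and Lemma 2 give

$$
\sum_kw_k\mathrm E_{B_k}f_k=N\phi-H(P)\ge-C\sqrt N .
$$

Since $\mathrm E_{B_k}e^{f_k}=1$, each $f_k$ has nonpositive mean, and its positive part has mean at most one. By (13),

$$
\|J\|_F+|\nabla f_k(p(y_k))|\le C\sqrt N. \tag{14}
$$

*The inhibitory directions.* Let $S=-F^\top JF$. For a unit vector $v\in\mathbb R^n$ and a constant $t$, put $q_k=p(y_k)+t(v\cdot\alpha_k)Fv$. Gibbs' inequality says $L(q_k)+H(B_{q_k})\le0$. Averaging over $k$ and using (9), we obtain

$$
-H(P)-\tfrac{t^2}2v^\top Sv+N\phi+t\,v^\top\Lambda v-Ct^2\le0 .
$$

Choose $t$ large and apply Lemma 2. Together with (14), this gives $c\sqrt N\,I\preceq S\preceq C\sqrt N\,I$.

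We can therefore maximize over these directions. Define $\tilde f_q(s)=\max_zf_q(s+Fz)$ and $z_q(s)=S^{-1}F^\top\nabla f_q(s)$. Then

$$
f_q(s+Fz)=\tilde f_q(s)-\tfrac12\big(z-z_q(s)\big)^\top S\big(z-z_q(s)\big). \tag{15}
$$

The affine map $z_q$ has linear part $T=S^{-1}F^\top J$, with $\|T\|\le C$ and $TF=-I$. The quadratic $\tilde f_q$ has Hessian $\tilde J=J+T^\top ST$. We write $\tilde f_k,z_k$ when $q=p(y_k)$.

The next lemma realizes this maximization by resampling about $\sqrt N$ neurons.

**Lemma 3.** *Let $q\in[a,1-a]^N$ and $|\nabla f_q(q)|\le K\sqrt N$. Let $\pi$ be $B_q$ conditioned on an event of probability at least $\gamma$. Then there is a law $\pi'$ on $\{0,1\}^N$ such that*

$$
\mathrm{KL}(\pi'\|P)\le\tfrac n4\ln N-\mathrm E_\pi\tilde f_q+C,\qquad \mathrm E_{\pi'}|v\cdot(s-q)|\le C|v|\quad\text{for all }v .
$$

*The constant depends on $q$ and the event only through $a,K,\gamma$.*

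*Proof.* Draw $s\sim\pi$ and put $x=s-q$. By Hoeffding's inequality, $z_q(s)=z_q(q)+Tx$ has uniformly sub-Gaussian tails.

Let $\zeta$ be a point of $N^{-1/4}\mathbb Z^n$ nearest to $z_q(s)$ if $|z_q(s)|\le N^{1/4}$, and let $\zeta=0$ otherwise. Every moment of $\zeta$ is bounded, and

$$
H(\zeta)\le\tfrac n4\ln N+C,\qquad \mathrm E|\zeta-z_q(s)|^2\le CN^{-1/2}. \tag{16}
$$

The entropy bound follows by comparison with lattice weights proportional to $e^{-|\zeta|^2}$.

Put $\epsilon=C_1(1+|\zeta|)/\sqrt N$, with $C_1$ large enough that $q+F\zeta/\epsilon\in[0,1]^N$. For large $N$ we have $\epsilon<1$. Independently for each $i$, with probability $\epsilon$ replace $s_i$ by a Bernoulli variable of mean $q_i+(F\zeta)_i/\epsilon$. Let $\pi'$ be the resulting law. Given $s$, the new coordinates are independent with mean

$$
\hat s=s+F\zeta-\epsilon x .
$$

The second assertion of the lemma follows.

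For fixed $\zeta$, the resampling kernel maps $B_q$ to $B_{q+F\zeta}$. Also, the average over $\zeta$ of $\mathrm{KL}(\pi(\cdot\mid\zeta)\|B_q)$ equals $\mathrm{KL}(\pi\|B_q)+H(\zeta)$. Convexity, data processing and multilinearity therefore give

$$
\mathrm{KL}(\pi'\|P)\le\ln\frac1\gamma+H(\zeta)+\mathrm E\big[(\ln B_{q+F\zeta}-\ln B_q)(\hat s)\big]-\mathrm E f_q(\hat s).
$$

The affine function in the third term is nonpositive at $q$. Its gradient is $D_q^{-1}F\zeta$, up to entries $O(|\zeta|^2/N)$. That term is thus at most $\mathrm E[|\zeta|\,|F^\top D_q^{-1}x|+C|\zeta|^2]\le C$.

For the last term, expand

$$
f_q(\hat s)=f_q(s+F\zeta)-\epsilon\,x\cdot\big(\nabla f_q(q)+Jx+JF\zeta\big)+\tfrac12\epsilon^2x^\top Jx .
$$

Each of $x\cdot\nabla f_q(q)$, $x^\top Jx$ and $F^\top Jx$ has $L^2(\pi)$ norm $O(\sqrt N)$; here we use (14) and $J_{ii}=0$. By Cauchy–Schwarz, the terms containing $\epsilon$ have bounded expectation. Finally, (15) and (16) give $\mathrm E f_q(s+F\zeta)\ge\mathrm E_\pi\tilde f_q-C$. ∎

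**Proof of Theorem 4(c).** Lemma 3 without conditioning gives $\mathrm E_{B_k}\tilde f_k\le\frac n4\ln N+C$.

For the converse, draw $k$ with probability $w_k$, draw $s\sim B_k$, and set

$$
X=s+F(\alpha_k-Z)=m+Uy_k+F\alpha_k+(I-FV^\top)(s-p(y_k)).
$$

This vector has mean $m$ and covariance $UU^\top+FF^\top+(\bar D-FF^\top)$, the same as $P$. Since $L$ is quadratic, $\mathrm E\,L(X)=-H(P)$. By (9) and Lemma 2,

$$
\mathrm E f_k(X)=N\phi+\operatorname{tr}\Lambda-H(P)\ge\tfrac n4\ln N-C .
$$

Compare these two bounds using (15). It follows that Lemma 2 is sharp up to $O(1)$ and that, for every $k$,

$$
\mathrm E_{B_k}\tilde f_k=\tfrac n4\ln N+O(1),\qquad \mathrm E_{B_k}|z_k(s)-\alpha_k+Z|^2\le CN^{-1/2}. \tag{17}
$$

In particular,

$$
\|T+V^\top\|_F\le CN^{-1/4}. \tag{18}
$$

Apply Lemma 3 again, conditioning on the event in (13) for $\tilde f_k$. Since relative entropy is nonnegative, (17) gives $\operatorname{Var}_{B_k}\tilde f_k\le C$.

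Let $\hat f_k$ be the multilinear polynomial equal to $\tilde f_k$ on $\{0,1\}^N$. Its Hessian $\hat J$ is the off-diagonal part of $\tilde J$, and

$$
|\nabla\hat f_k(p(y_k))|+\|\hat J\|_F\le C. \tag{19}
$$

The diagonal of $\tilde J$ is that of $T^\top ST$. By (18), its entries are at most $CN^{-1/2}$ plus nonnegative terms with bounded sum. Hence $\|\tilde J\|_F\le C$. By (18) and the bounds on $S$, the matrix $J^-=T^\top ST$ has the stated rank and eigenvalues. ∎

### 4.6 Stability of each mode

Fix $k$, and write $p=p(y_k)$ and $D=D_p$.

**Lemma 4.** *Along any subsequence, let $v\in\mathbb R^N$ satisfy $v^\top D^{-1}v=1$, $V^\top v=0$ and $\max_i|v_i|\to0$. Then $\limsup v^\top\hat Jv<1$.*

*Proof.* Suppose that $v^\top\hat Jv\ge1-o(1)$ along a further subsequence. Replace $v$ by $v+FTv$. By (18) this changes $v$ by $o(1)$ in norm, and now $Tv=0$. Hence $|Jv|=|\tilde Jv|\le C$.

For fixed $t\ge0$, put $q=p+Fz_k(p)+tv$. Then $z_k(q)=0$ and $\max_i|q_i-p_i|\to0$. By (14) and the bound on $Jv$, we have $|\nabla f_q(q)|\le K\sqrt N$ for large $N$, with $K$ independent of $t$.

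The difference $f_q-f_k$ is affine, and $z_k(s)$ is centred under $B_q$. Therefore

$$
\mathrm E_{B_q}\tilde f_q\ge\mathrm E_{B_q}f_q\big(s+Fz_k(s)\big)=\hat f_k(q)-\mathrm{KL}(B_q\|B_p).
$$

Here $\mathrm{KL}(B_q\|B_p)=\frac12(q-p)^\top D^{-1}(q-p)+o(1)$. By (17) and (19), the right side is at least

$$
\tfrac n4\ln N-C+\beta t+\tfrac{t^2}2\big(v^\top\hat Jv-1\big)-o(1),
$$

where $C$ is independent of $t$ and $\beta$ is linear in $v$. Choose the sign of $v$ so that $\beta\ge0$.

Lemma 3 now gives, for each fixed $t$ and large $N$, a law $\pi'$ with

$$
\mathrm{KL}(\pi'\|P)\le C,\qquad \pi'\big(|v^\top D^{-1}(s-p)-t|\le C\big)\ge\tfrac12 ,
$$

where $C$ does not depend on $t$. For any event $\mathcal A$,

$$
\mathrm{KL}(\pi'\|P)\ge\pi'(\mathcal A)\ln\frac1{P(\mathcal A)}-\ln2. \tag{20}
$$

So each of these events has $P$-probability at least $c$, uniformly in $t$. Taking $t=0,3C,6C,\dots$ produces more than $1/c$ disjoint such events, which is impossible. ∎

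### 4.7 The bottleneck

**Proof of Theorem 4(a).** It suffices to show that every subsequence has a further subsequence on which (a) holds for some $c>0$.

*Step 1: a quadratic upper bound.* Put $\xi=D^{-1/2}(s-p)$, so $|\xi|\le C\sqrt N$. Let $\Pi_0$ be the orthogonal projection onto $\ker(V^\top D^{1/2})$, and set

$$
A=\Pi_0D^{1/2}\hat JD^{1/2}\Pi_0 .
$$

Then $\|A\|_F\le C$. By (18), $|\xi-\Pi_0\xi|\le C|Z|\le C(|z_k(s)|+N^{1/4})$. Using (15), (17) and (19), we get for every state $s$

$$
\ln\frac{P(s)}{B_k(s)}\le\tfrac12\xi^\top A\xi+C\sqrt N\big(|z_k(s)|+N^{1/4}\big)-c\sqrt N|z_k(s)|^2\le\tfrac12\xi^\top A\xi+o(N). \tag{21}
$$

*Step 2: removing exceptional neurons.* We use the subsequence splitting argument of Kadec and Pełczyński. Let $A_i$ be the rows of $A$. Pass to a subsequence on which

$$
\sum_{i:\,N|A_i|^2>l}|A_i|^2
$$

converges for every integer $l$. These limits decrease to some value as $l\to\infty$. Choose $l_N\to\infty$, with $l_N\le\sqrt N$, so slowly that the sum at level $l_N$ tends to the same value. The set $I=\{i:N|A_i|^2>l_N\}$ has size $o(N)$, and

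$$
\max_{i\notin I}|A_i|\to0,\qquad \lim_{l\to\infty}\limsup_N\sum_{i\notin I,\ N|A_i|^2>l}|A_i|^2=0. \tag{22}
$$

Let $A'$ be $A$ with the rows and columns in $I$ set to zero. This changes $\xi^\top A\xi$ by $o(N)$, uniformly in $s$.

We claim that $\limsup\lambda_{\max}(A')<1$. Otherwise, along a subsequence, there are unit eigenvectors $e$ with eigenvalues at least $1-o(1)$. They vanish on $I$ and satisfy $|e_i|\le2|A_i|$ elsewhere. The entries of $\Pi_0e$ tend to zero uniformly, and $c\le|\Pi_0e|\le1$. Then $v=D^{1/2}\Pi_0e/|\Pi_0e|$ contradicts Lemma 4.

Fix $\lambda\in(0,1)$ with $A'\preceq\lambda I$ for large $N$, and choose $\eta>0$ with

$$
(1+\eta)^3\lambda<1-\eta .
$$

*Step 3: two estimates under $B_k$.* The $\xi_i$ are independent, centred, bounded and of unit variance. Let $\sigma^2$ be a common sub-Gaussian constant, and put $\tau=\eta/(2\sigma^2(1+\eta))$.

Let $\Pi$ project onto the eigenspaces of $A'$ with eigenvalues above $\tau$. Its rank is bounded. We have $A'\preceq\lambda\Pi+A''$, where $0\preceq A''\preceq\tau I$ and $\operatorname{tr}A''\le C\sqrt N$. Writing the exponential of a quadratic form as a Gaussian integral gives

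$$
\mathrm E_{B_k}\exp\Big(\frac{1+\eta}{2\eta}\,\xi^\top A''\xi\Big)\le\det\Big(I-\sigma^2\frac{1+\eta}\eta A''\Big)^{-1/2}\le e^{C\sqrt N}. \tag{23}
$$

For the second estimate, note that every unit vector $e$ in the range of $\Pi$ vanishes on $I$ and has $|e_i|\le|A_i|/\tau$. There is $t_0>0$ such that $\ln\mathrm E\,e^{t\xi_i}\le(1+\eta/4)t^2/2$ for $|t|\le t_0$.

By (22), if $\delta$ is small and $N$ is large, the coordinates with $\delta\sqrt N|e_i|>t_0$ contribute at most $\eta/(4\sigma^2)$ to $|e|^2$. Using the sub-Gaussian bound on these coordinates,

$$
\ln\mathrm E_{B_k}e^{\delta\sqrt N\,e\cdot\xi}\le(1+\eta/2)\,\delta^2N/2 .
$$

A bounded number of such vectors $e$ suffice to have $\max_e e\cdot\xi\ge(1-\eta/4)|\Pi\xi|$ for every $\xi$. Chernoff's inequality then gives

$$
B_k\big(|\Pi\xi|\ge\delta\sqrt N\big)\le Ce^{-(1-\eta)\delta^2N/2}. \tag{24}
$$

*Step 4: a separating shell.* By Hoeffding's inequality, there is $c_1>0$, independent of $\delta$, such that the bound in (24) also holds for the event $c_1|\hat Y-y_k|\ge\delta$. Define

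$$
\omega(s)=\max\big(|\Pi\xi|/\sqrt N,\ c_1|\hat Y-y_k|\big),\qquad \mathcal S=\{\delta\le\omega\le(1+\eta)\delta\}.
$$

By (21), Hölder's inequality, (23) and (24),

$$
P(\mathcal S)\le e^{\lambda(1+\eta)^2\delta^2N/2+o(N)}\,B_k(\mathcal S)^{1/(1+\eta)}\le e^{-cN},
$$

where the last step uses the choice of $\eta$.

The two sets in (a) are $\{\omega<\delta\}$ and $\{\omega>(1+\eta)\delta\}$. Changing $j$ neurons changes $\omega$ by at most $C\sqrt{j/N}$, so their Hamming distance is at least $cN$.

By Lemma 3 at $q=p$ and (17), there is a law $\pi'$ with $\mathrm{KL}(\pi'\|P)\le C$ and $\mathrm E_{\pi'}\omega=O(N^{-1/2})$. By (20), the first set has probability at least $c$. For small $\delta$, the second set contains all states with $\hat Y$ near another mode, so it also has probability at least $c$. ∎

**Proof of Theorem 4(b).** Let $\mathcal A$ be the less probable of the two sets, so $c\le P(\mathcal A)\le\frac12$. Start the chain from $P(\cdot\mid\mathcal A)$. By stationarity, its law at every time is at most $P/c$.

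To leave $\mathcal A$, the chain must enter the complement of the two sets. The probability of doing so within $t$ steps is at most $te^{-cN}/c$. Its total variation distance from $P$ is therefore at least $\frac12-te^{-cN}/c$, which exceeds $\frac14$ for $t<\frac c4e^{cN}$. ∎
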